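# A POLYNOMIAL TIME BARRIER FOR ASYNCHRONOUS GOSSIP OPTIMIZATION IN NOISY COMPLETE NETWORKS WITH KNOWN IDENTITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately $n$ nodes can minimize the average of their convex 1-Lipschitz functions on $[-1,1]$ by random pairwise gossip on the complete graph. Each node holds a value in $[-1,1]$, set before each contact, which its partner reads through Gaussian noise of fixed variance $\sigma^2\le1$. The nodes may use any code, unlimited memory, a common clock and the exact identity of every past partner. For large $n$ and times $\log^6n\le t\le n^\eta$, where $\eta>0$ is a small absolute constant, we prove that the minimax error has exact order $\sqrt{p/(nt)}$. Here $p$ is the probability that noise flips the sign of a value $\pm1$. Over the same period, changing one node's function has a vanishing effect on the law of a typical node's estimate, even if everyone knows which node it is. Error $n^{-2}$ therefore requires polynomial time, and we show that time $\sqrt n\log^9n$ suffices.

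***Index Terms*—** gossip, distributed optimization, communication noise, minimax lower bound, Lasso

## 1. INTRODUCTION

Gossip algorithms suit large networks because they need neither a fusion center nor a schedule. On the complete graph with $n$ nodes, random pairwise averaging reaches any inverse-polynomial accuracy in time $O(\log n)$ [1]. Gossip can also minimize a sum of convex functions, each known to a single node [2].

Soh, Quek and Tay [3] asked whether such optimization survives noisy links, and gave convergence results for summable noise variances. Methods with two step sizes converge under persistent noise [4–6], and noisy pairwise averaging is analyzed in [7, 8]. These results concern particular algorithms, and a fixed network can do far better by coding [9, 10]. If the nodes could choose their partners, they could repeat each bit $O(\log n)$ times along a binary tree and reach error $n^{-2}$ in polylogarithmic time. Lower bounds based on cuts and distances [11, 12] do not exclude the same speed for random gossip.

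In this paper, we show that no code achieves that speed. We work on a large complete graph, with bounded scalar values that are set before each contact and Gaussian noise of fixed variance at most 1. The contributions are the following.

(a) We determine the minimax optimization error up to absolute constants for $\log^6n\le t\le n^\eta$. It is $\sqrt{p/(nt)}$, as if each contact supplied one sample of variance $p$. The lower bound allows error-free identities and full knowledge of the local function. The matching protocol uses exact subgradients and a common clock.

(b) We show that up to time $n^\eta$, even a node whose identity is known to all cannot convey one bit to a typical node.

(c) We show that the barrier ends. Using identities, the nodes reach error $n^{-2}$ by time $\sqrt n\log^9n$. We do not determine the error between times $n^\eta$ and $\sqrt n$.

The closest work is that of Boczkowski, Feinerman, Korman and Natale [13], who identified random contacts together with noise as an obstacle to spreading a bit; see also [14–16]. For one-way contacts, they state lower bounds of order $n$ for an unknown source and $n^{1/3}$ for a detectable one. They list error-free identities among the abilities of the nodes, and argue through a model in which all observations are shared. However, pooled observations that carry labels reveal the sign held by every node in time $O(\log n)$. Moreover, our protocol in (c) uses only one-way observations and spreads the bit of an unknown source in sublinear time. We therefore read their bounds as statements about unlabelled observations.

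With labels, the information is present in the network, and one must prove that the nodes cannot gather it. We construct a process, driven by part of the channel noise, that tracks the network. We then show that its law barely depends on any one node. The construction borrows from asymptotic coupling [17] and from Lindeberg's replacement method. Our protocols use majority amplification [14–16], sum-preserving quantized exchanges [18], and grouping in the spirit of Gallager [19].

Section 2 gives the model. Section 3 states and proves the results. Section 4 applies them to a distributed Lasso problem, and Section 5 concludes.

## 2. SYSTEM MODEL AND NOTATION

The nodes are labelled $1,\dots,n$. Node $i$ knows a convex 1-Lipschitz function $f_i:[-1,1]\to\mathbb R$. The problem is

$$\text{minimize } f(x):=\frac1n\sum_{i=1}^nf_i(x)\quad\text{subject to }x\in[-1,1].\tag{1}$$

At time $t$, node $i$ outputs an estimate $\hat x_i\in[-1,1]$. Let $\hat x$ be the estimate of a uniformly random node. The minimax error is

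$$\mathcal E(n,t)=\inf_{\text{protocols}}\ \sup_{f_1,\dots,f_n}\ \big(\mathbb E f(\hat x)-\min f\big).$$

### 2.1. Assumptions

**Assumption 1** *Each node initiates contacts at Poisson rate 1, each time with a uniformly chosen other node.*

**Assumption 2** *Each node holds a value in $[-1,1]$. At a contact, both nodes learn who initiated it and the label of the other. Each reads the other's value plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\in(0,1]$ is fixed.*

Some bound on the values is needed, since otherwise the noise could be scaled away. We write $p=\Pr(\mathcal N(0,1)>1/\sigma)$, so that $p<0.16$.

**Assumption 3** *A node's value and estimate are arbitrary measurable functions of its label, its function, the time, shared and private randomness, and all that it learned at earlier contacts. The protocol may depend on $n$, $\sigma$ and $t$.*

Thus a value need not be an estimate, and may be a symbol of any code. As in [3], it is set before the node knows its next partner.

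## 3. CONVERGENCE RESULTS

There are absolute constants $\eta,C>0$ such that the following theorems hold under Assumptions 1–3, for all $n\ge n_0(\sigma)$.

**Theorem 1** *For $\log^6n\le t\le n^\eta$,*

$$\frac1{200}\sqrt{\frac p{nt}}\ \le\ \mathcal E(n,t)\ \le\ C\sqrt{\frac p{nt}}.$$

*The lower bound holds for all $1\le t\le n^\eta$, and the upper bound for all $\log^6n\le t\le n$.*

The lower bound follows from the next theorem, which uses no property of the functions.

**Theorem 2** *Fix a protocol and a time $1\le t\le n^\eta$.*

(a) *If two instances differ at only one node, the two laws of $\hat x$ are within $n^{-1/20}$ in total variation.*

(b) *Let $1\le h\le\frac1{40}\sqrt{np/t}$, with $n-h$ even. Give one function to a uniformly random set of $(n\pm h)/2$ nodes and a second function to the rest. The laws of $\hat x$ for the two signs are within $1/5$ in total variation.*

Finally, the exponent $\eta$ cannot exceed $1/2$.

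**Theorem 3** *If $t\ge\sqrt n\log^9n$, then $\mathcal E(n,t)\le n^{-2}$. This is achieved using only the readings of initiators.*

### 3.1. The protocols

**Lemma 1** *Suppose each node holds a sign, and let $u$ be their mean. There is a procedure of duration $O(\log^3n)$, using only the readings of initiators, with the following property. With probability $1-O(n^{-15})$, all nodes end with the same sign, and this is the sign of $u$ if $|u|\ge2\sqrt{\log n/n}$.*

*Proof.* Use phases of length $O(\log n)$. In a phase, each node holds its sign as its value. It then adopts the majority sign of the first $M$ readings it initiated, where $M=\Theta(\log n)$ is odd. With probability $1-n^{-19}$, every node has enough readings. This event is independent of the partners and the noise.

Given the current signs, the new signs are independent. That of node $i$ has mean $\Phi(u_{-i})$, where $u_{-i}=u+O(1/n)$ is the mean of the other signs. The majority map $\Phi$ is odd, increasing, and concave on $[0,1]$. Choose $M$ so that $\Phi(1/9)\ge1-n^{-20}$. Let $u'$ be the new mean, and suppose by symmetry that $u\ge0$.

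- If $u\ge1/8$, then $u'=1$ with probability $1-n^{-19}$.
- If $n^{-1/2}\le u<1/8$, then $\mathbb Eu'\ge7u$. Hoeffding's inequality gives $\Pr(u'<2u)\le e^{-12nu^2}$.
- If $u<n^{-1/2}$, each new sign has variance $1-o(1)$. The Berry–Esseen theorem gives $\Pr(|u'|\ge n^{-1/2})\ge0.3$.

From any state, $O(\log n)$ phases therefore produce unanimity with probability at least $1/4$, and unanimity persists. Hence $O(\log^2n)$ phases suffice. The first two cases give the claim about the sign. ∎

**Lemma 2** *Let the nodes have numbers $r_i\in[-1,1]$ with mean $\bar r$, and let $L>0$. In time $O(L+\log^4n)$ they can compute estimates $\hat r_i$, all equal with probability $1-O(n^{-14})$, such that $\mathbb E(\hat r_i-\bar r)^2=O(p/(nL)+n^{-8})$.*

*Proof.* Use stages $s=0,\dots,\lceil12\log n\rceil$. Stage $s$ begins with a window of length $L_s=2^{-s}L+C_1\log n$, where $C_1$ is a large constant. During it, node $i$ holds a random sign of mean $r_i$, redrawn after each contact. It then sets

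$$r_i'=r_i+\frac1{2L_s}\sum_{\text{contacts of }i}\left(\frac{\operatorname{sign}(\text{reading})}{1-2p}-\text{own sign}\right).$$

Its contacts arrive at rate 2, and the summands are bounded with mean $\bar r-r_i+O(1/n)$. So $|r_i'-\bar r|\le1/20$ for all $i$, with probability $1-n^{-19}$.

The mean of the $r_i'$ is $\bar r+z_s$, where

$$z_s=\frac1{2nL_s}\sum_{\text{messages}}\left(\frac{\operatorname{sign}(\text{reading})}{1-2p}-\text{sign sent}\right).$$

Given the contacts and the signs sent, these summands are independent and centered, with variance $4p(1-p)/(1-2p)^2\le8p$. Hence $\mathbb Ez_s^2\le4p/(nL_s)$.

Apply Lemma 1 to the signs of the $r_i'$. It returns a common sign $a_s$ that at least one node had. The numbers $\frac32(r_i'-a_s/2)$ then lie in $[-1,1]$, and are the inputs of the next stage. After a failure they are clipped to this interval.

The output is $\frac12\sum_s(2/3)^sa_s$. If nothing fails, its error is $\sum_s(2/3)^sz_s+O(n^{-4})$. Since $2\sqrt2/3<1$, Minkowski's inequality completes the proof. ∎

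*Proof of the upper bound in Theorem 1.* Bisect $[-1,1]$ in steps $s=0,\dots,\lceil3\log_2n\rceil$. At step $s$, estimate the mean $g$ of the nodes' subgradients at the midpoint by Lemma 2, with $L=ct2^{-s}$. Keep the left half if the estimate $\hat g$ is nonnegative, and the right half otherwise.

By convexity, this raises the minimum of $f$ over the interval by at most $2^{-s}|\hat g-g|$. A point of the last interval therefore has expected error $O\big(\sum_s2^{-s/2}\sqrt{p/(nt)}+n^{-3}\big)$. The time used is $O(ct+\log^5n)$, which is at most $t$ for a small constant $c$. ∎

*Proof of Theorem 3.* We first compute exactly a sum of signs $a_i$. Divide the labels into $O(\sqrt n\log^2n)$ groups of size at most $\lceil\sqrt n/\log^2n\rceil$. Each node holds $a_i$ for time $L=\sqrt n\log^2n$. For each group $G$, node $j$ records the sum $S_{j,G}$ of $\operatorname{sign}(\text{reading})/(1-2p)$ over the contacts it initiated with $G$.

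Each $S_{j,G}$ has $O(1)$ terms on average. The total $\sum_jS_{j,G}$ is compound Poisson, with mean $L\sum_{i\in G}a_i$ and variance $O(n)$. So with probability $1-n^{-15}$, all $S_{j,G}$ are $O(\log n)$ and all totals are within $L/10$ of their means.

To compare $\sum_{i\in G}a_i$ with a half-integer $z$, where $|z|\le|G|$, node $j$ draws a sign of mean $(S_{j,G}-zL/n)/(C_2\log n)$, with $C_2$ a large constant. By Hoeffding's inequality, with probability $1-n^{-15}$ the average of these signs has the correct sign and magnitude $\Omega(\log n/\sqrt n)$. Lemma 1 then makes the answer known to all.

Binary search finds all the group sums in time $O(\sqrt n\log^6n)$. Apply this to $O(\log n)$ binary digits of the subgradients at each step of the bisection above. The result has expected error $O(n^{-3})$ and takes time $O(\sqrt n\log^8n)$. ∎

### 3.2. A finite model for the lower bounds

From now on, $1\le t\le n^\eta$. We write $A\lesssim A'$ if $A\le n^{c\eta}A'$ for an absolute constant $c$ and all large $n$. Only finitely many such constants occur, and $\eta$ is chosen small in terms of them. "With high probability" (w.h.p.) means that the failure probability is smaller than every fixed negative power of $n$.

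**Symbols.** Divide $\{|y|\le1+10\sigma\sqrt{\log n}\}$ into equal cells of length about $n^{-10}$. Let $Q_x$ be the law of the cell containing a reading of $x$, conditioned on the reading being in this range. A node that is told only the cell can resample a uniform point in it. This changes the law of each reading by $O(n^{-9})$, which we may ignore.

Let $R$ be the probability vector proportional to $\inf_xQ_x$. The pointwise minimum of the Gaussian densities has integral $2p$. Their ratios on this range are $e^{O(\sqrt{\log n})}$. Hence

$$pR\le Q_x\le n^\eta R.\tag{2}$$

**Steps.** Generate the contacts from a Poisson process of rate $n^2/(n-1)$. At each of its steps, draw two independent uniform labels, and do nothing if they coincide. A separate coin decides whether the smaller or the larger label initiates.

Condition on the step times, these coins and the protocol's randomness. W.h.p. there are at most $2nt$ steps. Add steps that the protocol ignores, so that there are $K=B\ell$ steps, where

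$$n\le K\le3nt,\qquad\ell=\lceil n^{1/5}\rceil.$$

Group them into $B$ *rounds* of $\ell$ consecutive steps.

**Views.** A *transmission* is a triple $e=(k,i,y)$ of a step, a sender's label and a symbol. A *view* $\omega$ consists of a label, a mark, and a list of at most $N=\lceil n^{2\eta}\rceil$ received transmissions. The mark is fixed initial data, with at most $2^{N+2}$ possible values. The view $\omega\oplus e$ is obtained by appending $e$, unless the list is full. W.h.p. no node fills its list, so we ignore this truncation. The logarithm of the number of views is $\lesssim1$.

Let $Q_k(\omega,\cdot)$ be the law of the symbol sent at step $k$ from view $\omega$. Extend it to impossible views so that (2) always holds. A *configuration* is a measure $m=\frac1n\sum_i\delta_{\omega_i}$, where $\omega_i$ has label $i$. Let $m_b$ be the configuration after round $b$.

For a signed measure $\nu$ on views, write $\|\nu\|=\sum_\omega|\nu(\omega)|$ and $\langle\nu,\psi\rangle=\sum_\omega\nu(\omega)\psi(\omega)$. Let $\nu^i$ be its restriction to label $i$. Define two measures on the transmissions of step $k$ by

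$$(\Lambda_k\nu)(k,i,y)=\sum_\omega\nu^i(\omega)Q_k(\omega,y),\qquad R_k(k,i,y)=R(y)/n.$$

The effect on $\nu$ of listening to a signed measure $\theta$ of transmissions is

$$T(\nu,\theta)=\sum_{\omega,e}\nu(\omega)\theta(e)(\delta_{\omega\oplus e}-\delta_\omega).$$

### 3.3. A process that tracks the network

Fix a reference configuration $\mu_0$, and assume that $\|m_0-\mu_0\|\lesssim n^{-1/2}$.

**Generating a round.** For each step $k$ of round $b$, independently draw views $\omega,\omega'$ from $m_{b-1}$, with labels $i,j$. Then draw symbols $y\sim Q_k(\omega,\cdot)$ and $y'\sim Q_k(\omega',\cdot)$. The *increment* of the step is

$$\tfrac1nT(\delta_{\omega'},\delta_{(k,i,y)})+\tfrac1nT(\delta_\omega,\delta_{(k,j,y')}).\tag{3}$$

Call a step a *collision* if $i=j$ or if it shares a label with an earlier step of the round. At a collision, the network uses the same labels, but draws any symbols it needs afresh from their correct laws. At all other steps, (3) is the true change of configuration. Each step has conditional probability $O(\ell/n)$ of being a collision, so w.h.p. there are $\lesssim\ell$ collisions in total.

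We split the law of $(y,y')$ into two parts. Put $\kappa=p^2/2$ and $\gamma=2/(1-\kappa)$. Let $g_k(i,y)$ be a *tilt*, determined by earlier rounds, with $|g_k|\le1/2$ and $\sum_yR(y)g_k(i,y)=0$. With probability $\kappa$ the step is *public*, and $(y,y')$ has law $R(y)(1+g_k(i,y))R(y')$. Otherwise it is *private*, and the law is

$$\frac{Q_k(\omega,y)Q_k(\omega',y')-\kappa R(y)(1+g_k(i,y))R(y')}{1-\kappa}.\tag{4}$$

This is nonnegative by (2). The choice of tilts has no effect on the law of the network.

At a public step, write $i_k=i$, $\zeta_k=y$ and $e_k=(k,i_k,\zeta_k)$. The *schedule* records which steps are public, together with their labels $i_k$. Its entries are independent of each other and of earlier rounds. We reveal the whole schedule at the outset, and in each round we draw the $\zeta_k$ first. Given these and the earlier rounds, the increments are independent, with means

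$$\begin{cases}\frac\gamma nT(m_{b-1},\Lambda_km_{b-1}-\kappa R_k-\beta_k)&\text{at a private step,}\\[2pt] \frac1nT(m_{b-1},\delta_{e_k})+T(m_{b-1}^{i_k},R_k)&\text{at a public step,}\end{cases}\tag{5}$$

where $\beta_k(k,i,y)=\kappa R(y)g_k(i,y)/(2n)$.

Let $d_k$ be the increment minus its mean. The $d_k$ are martingale differences with $\|d_k\|\le8/n$. Let $D_b$ be their sum over round $b$, and put $D_0=d_0=m_0-\mu_0$.

**The tracker.** With sums over the steps of round $b$, define

$$\Theta_b=\frac\gamma n\sum_{k\text{ private}}(\Lambda_k\mu_{b-1}-\kappa R_k)+\frac1n\sum_{k\text{ public}}\delta_{e_k}.$$

Define a Markov kernel $P_b$ on views as follows. A view whose label is $i_k$ for some public step $k$ of the round appends a transmission drawn from $R_k$, for the first such $k$. Any other view appends $e$ with probability $\Theta_b(e)$, and is otherwise unchanged. Put $\mu_b=P_b\mu_{b-1}$.

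Each $\mu_b$ gives mass $1/n$ to each label. So $\Theta_b$ is nonnegative by (2), and has mass at most $2\ell/n$. The tracker $\mu$ is a function of the schedule and the $\zeta_k$ alone.

Let $X_b=m_b-\mu_b$. Summing (5) gives

$$X_b=P_bX_{b-1}+\frac\gamma n\sum_{k\text{ private}}T(m_{b-1},\Lambda_kX_{b-1}-\beta_k)+D_b+\varepsilon_b.\tag{6}$$

The error $\varepsilon_b$ has two sources. Each collision contributes $O(1/n)$. The labels $i_k$, which do not listen to $\Theta_b$, contribute $O(\ell^2/n^2)$. Thus w.h.p.

$$\sum_b\|\varepsilon_b\|\lesssim\ell/n.\tag{7}$$

**Choosing the tilt.** The network may amplify small fluctuations, so (6) can be unstable. We use $\beta_k$ to cut the feedback. For sequences $\nu,V$ of signed measures, let

$$(\mathcal SV)_b=\sum_{a\le b}P_b\cdots P_{a+1}V_a,$$

$$\mathcal L(\nu,V)_b=\sum_{a=1}^bP_b\cdots P_{a+1}\ \frac\gamma n\sum_{k\text{ private in round }a}T(\nu_{a-1},\Lambda_kV_{a-1}).$$

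With $\varepsilon_0=0$, set

$$Z=\mathcal SD,\qquad Z'=\mathcal S\varepsilon+\mathcal L(X,Z),\qquad U=\mathcal L(\mu,Z),\qquad U'=\mathcal L(m,Z').$$

All these measures have norm $\lesssim1$. Write

$$(G_k\nu)(i,y)=\frac{2n\,(\Lambda_k\nu)(k,i,y)}{\kappa R(y)}.$$

For $k$ in round $b$, choose $g_k=G_k(U+U')_{b-1}$. If this exceeds $1/2$ in absolute value anywhere, *switch off* the tilt and use $g_k=0$. The tilt has $R$-mean zero because $U$ and $U'$ have mass zero on each label.

Until the first switch-off, $\beta_k=\Lambda_k(U+U')_{b-1}$. Induction in (6) then gives

$$X=Z+\mathcal S\varepsilon+\mathcal L(m,Z+Z')=Z+Z'+U+U'.\tag{8}$$

**Small families.** A family of functions, or of arrays of functions, is *small* if its members are uniformly $\lesssim1$ and the logarithm of its size is $\lesssim1$. It may depend on the schedule, but on no other randomness. A family stays small when it is further indexed by a bounded number of views, steps, labels or symbols.

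A *mixture* is a linear combination whose coefficients have absolute sum $\lesssim1$, plus a remainder that is uniformly $O(e^{-n^\eta})$. The coefficients may be random in any way. A bound that holds simultaneously over a family passes to its mixtures, and the remainders are negligible throughout.

The kernels $P_b$ depend on the history, but they are averages of kernels that do not. A *future* $\varphi$ assigns to each round one transmission or none. Let $P_b^\varphi$ act like $P_b$, except that the views that would listen to $\Theta_b$ append $\varphi_b$, if there is one. Then $P_b\cdots P_{a+1}$ is the average of $P_b^\varphi\cdots P_{a+1}^\varphi$ over independent entries with laws $\Theta_{a+1},\dots,\Theta_b$.

The expected number of nonempty entries is at most $6t$. So futures with more than $N$ entries have total weight at most $e^{-N}$. The logarithm of the number of remaining futures is $\lesssim1$. Define

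$$\Psi_{k,\chi}(\omega,\omega')=\langle T(\delta_\omega,\Lambda_k\delta_{\omega'}),\chi\rangle.\tag{9}$$

Expanding the definitions gives three facts, for $\psi$ ranging over a small family.

- **(F1)** $\langle(\mathcal SV)_b,\psi\rangle=\sum_a\langle V_a,\psi_a\rangle$, where $(\psi_a)_a$ is a mixture from a small family of sequences. These sequences consist of the pull-backs of $\psi$ by $P_b^\varphi\cdots P_{a+1}^\varphi$.
- **(F2)** If all $\|\nu_a\|\le2$, then $\langle\mathcal L(\nu,V)_b,\psi\rangle$ is a mixture of terms $\langle V_{a-1},\Psi_{k,\chi}(\omega,\cdot)\rangle$, where $\chi$ is such a pull-back. These test functions form a small family. The coefficients are $\frac\gamma n\nu_{a-1}(\omega)$ times the weight of $\varphi$, and do not depend on $\psi$.
- **(F3)** The conclusion of (F2) also holds for $(G_k\mathcal L(\nu,V)_b)(i,y)$ when $\nu$ is $m$ or $\mu$. Indeed, $T$ and $P_b$ preserve labels, $n\nu_a^i$ is a probability measure, and $Q_k(\cdot,y)/R(y)\lesssim1$.

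**Lemma 3** *Let the $\zeta_k$ of each round be drawn by any rule that depends on the schedule and on earlier rounds, with the rest of the construction unchanged. For every small family of functions $\psi$, w.h.p. and for all $b$ and all $k$ in round $b$,*

$$|\langle X_b,\psi\rangle|\lesssim n^{-1/2},\qquad|G_kU_{b-1}|\lesssim n^{-1/2},\qquad|G_kU'_{b-1}|\lesssim\ell/n.$$

*Proof.* For any small family of sequences, Azuma's inequality and a union bound give, w.h.p.,

$$\Big|\sum_{k\ge0}\langle d_k,\psi_k\rangle\Big|\lesssim n^{-1/2}.\tag{10}$$

By (F1), $|\langle Z_b,\psi\rangle|\lesssim n^{-1/2}$. We claim that for any small family of functions of two views, w.h.p.

$$|\langle Z_a\otimes Z_b,\Psi\rangle|\lesssim1/n.\tag{11}$$

Applying (F1) to each argument, it suffices to bound $\sum_{k,k'}\langle d_k\otimes d_{k'},\Psi^{k,k'}\rangle$ over a small family of arrays. The diagonal is $\lesssim\sum_k\|d_k\|^2\lesssim1/n$.

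The part with $k<k'$ equals $\sum_{k'}\langle d_{k'},\chi_{k'}\rangle$, where $\chi_{k'}(\omega')=\sum_{k<k'}\langle d_k,\Psi^{k,k'}(\cdot,\omega')\rangle$ is predictable. By (10), w.h.p. every $\chi_{k'}$ is uniformly $\lesssim n^{-1/2}$. Replace it by zero whenever this bound fails. The resulting martingale has increments $\lesssim n^{-3/2}$, so Azuma's inequality and a union bound show that it is $\lesssim1/n$. The part with $k>k'$ is symmetric. This proves (11).

Now consider rounds before the first switch-off. By (8),

$$X=Z+\mathcal S\varepsilon+\mathcal L(m,Z)+\mathcal L(m,\mathcal S\varepsilon)+\mathcal L(m,\mathcal L(X,Z)).$$

Apply (F2) at most twice to each term, using $\|X_a\|\le2$ and (7). This writes $\langle X_b,\psi\rangle$ as a mixture of terms $\langle Z_a,\psi'\rangle$, with $\psi'$ in a small family, plus an error $\lesssim\ell/n$. The first bound follows.

In this expansion the coefficients do not depend on $\psi$, and $\psi'$ is linear in $\psi$. We may therefore carry a second argument along and integrate it against $Z_b$. By (11), this gives $|\langle X_b\otimes Z_b,\Psi\rangle|\lesssim\ell/n$ on every small family. Since

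$$\langle T(X_a,\Lambda_kZ_a),\chi\rangle=\langle X_a\otimes Z_a,\Psi_{k,\chi}\rangle,$$

we get $|\langle Z_b',\psi\rangle|\lesssim\ell/n$ on every small family. The other two bounds now follow from (F3).

These two bounds use only earlier rounds, so they also apply to the tilt proposed at the first switch-off. That tilt is then below $1/2$. Hence w.h.p. no switch-off occurs. ∎

### 3.4. Removing the network

By Lemma 3, the tilt at a public step $k$ of round $b$ is close to

$$g_k^*(y):=(G_kU_{b-1})(i_k,y)=\sum_{a<b}\langle D_a,\pi_{a,k,y}\rangle.\tag{12}$$

The functions $\pi_{a,k,y}$ are defined by the linearity of $U=\mathcal L(\mu,\mathcal SD)$ in $D$. They have the following properties.

- They are determined by the schedule and the public symbols of the rounds before that of $k$.
- They satisfy $\sum_yR(y)\pi_{a,k,y}=0$, because $U$ has mass zero on each label whatever $D$ is.
- By (F1) and (F3), the sequence $(\pi_{a,k,y})_a$ is a mixture from a small family of sequences.
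- Each $\pi_{a,k,y}$ is a mixture from a small family $\mathcal P_a$ that depends only on the schedule *after* round $a$. Its members are pull-backs, by the kernels $P^\varphi$, of functions $\Psi_{k',\chi}(\omega,\cdot)$.

We define processes $\mathsf H_0,\dots,\mathsf H_B$. In all of them, $\zeta_k$ has law $R(1+g_k^*)$, with $g_k^*$ replaced by zero if $\max_y|g_k^*(y)|>1/2$. In $\mathsf H_b$, the first $b$ rounds are otherwise generated as in Section 3.3.

The later rounds are *ideal*. In an ideal round $a$ there is no network, and the $d_k$ are drawn independently from the tracker:

- At a private step, draw $\omega,\omega'\sim\mu_{a-1}$, and draw the symbols from (4) with zero tilt. Subtract from (3) its mean.
- At a public step, draw $\omega\sim n\mu_{a-1}^{i_k}$, $\omega'\sim\mu_{a-1}$ and $y'\sim R$, and put $y=\zeta_k$. Subtract from (3) its mean given $\omega$.

The $d_k$ remain martingale differences of norm at most $8/n$, so (10) holds in every $\mathsf H_b$.

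We also use a standard comparison. Suppose that two processes differ only in the tilts used to draw the $\zeta_k$. Suppose also that, w.h.p. under one of them, these tilts differ by at most $\rho$. Then

$$\text{their total variation distance is }O(\rho\sqrt K+n^{-10}).\tag{13}$$

To see this, stop when the tilts first differ by more than $\rho$. Until then each step contributes at most $2\rho^2$ to the relative entropy, and Pinsker's inequality applies.

**Lemma 4** *Let $w$ be a fixed function from views to $[0,1]$, and let $F=\langle\mu_B,w\rangle$. Then the true network satisfies*

$$|\mathbb E\langle m_B,w\rangle-\mathbb E_{\mathsf H_0}F|\lesssim n^{-1/10}.$$

*Proof.* By Lemma 3 and (13), $|\mathbb E\langle m_B,w\rangle-\mathbb E_{\mathsf H_B}F|\lesssim\ell/\sqrt n$. It remains to compare $\mathsf H_b$ with $\mathsf H_{b-1}$.

These two processes agree up to and including the public symbols of round $b$. Condition on this history and on the schedule. They then differ only in the law of $D_b$. In both, $D_b$ has mean zero and norm at most $8\ell/n$.

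*Step 1: the covariances are close.* Let $\Delta(\psi,\psi')$ be the difference between the two conditional covariances of $\langle D_b,\psi\rangle$ and $\langle D_b,\psi'\rangle$. We claim that w.h.p.

$$|\Delta(\psi,\psi')|\lesssim\sqrt\ell/n^2\qquad\text{for all }\psi,\psi'\in\mathcal P_b.\tag{14}$$

By independence, $n^2\Delta=\sum_kY_k$, with one term $|Y_k|\lesssim1$ for each step of the round. Given the earlier rounds, $Y_k$ depends only on the type of step $k$ and, if it is public, on $(i_k,\zeta_k)$.

For the moment, condition only on the earlier rounds and on the schedule after round $b$. This fixes $\mathcal P_b$ and leaves the $Y_k$ independent. Write each covariance using an independent copy of the sampled views. Averaging over the uniform label $i_k$ turns $n\,m_{b-1}^{i_k}$ into $m_{b-1}$, and $n\mu_{b-1}^{i_k}$ into $\mu_{b-1}$. By Lemma 3, setting the tilts to zero costs $\lesssim n^{-1/2}$. Up to that error, the mean of $Y_k$ is therefore

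$$\langle m_{b-1}^{\otimes4}-\mu_{b-1}^{\otimes4},\Gamma\rangle,$$

where $\Gamma$ is a function of four views, determined by $k,\psi,\psi'$, with $|\Gamma|\lesssim1$.

Replace the four factors one at a time. The one-variable sections of these functions $\Gamma$ form a small family, so Lemma 3 shows that the mean is $\lesssim n^{-1/2}$. Hoeffding's inequality and a union bound give $|\sum_kY_k|\lesssim\sqrt\ell+\ell n^{-1/2}$. This proves (14).

*Step 2: the continuation is smooth in $D_b$.* Fix a history on which (14) holds and on which (10) holds for the rounds before $b$. Let $W(v)$ be the conditional expectation of $F$ when $D_b=v$ and all later rounds are ideal. Let $\mathbb E_0$ and $g_k^0$ denote the expectation and the tilts (12) for $v=0$. For general $v$, the tilt along the same path is $g_k^0(y)+\langle v,\pi_{b,k,y}\rangle$.

Let $\tau$ be the first later public step with $\max_y|g_k^0(y)|>1/4$. By (10), w.h.p. there is no such step, uniformly over $\|v\|\le8\ell/n$. For public steps after round $b$, put

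$$\xi_k=\mathbf 1\{k<\tau\}\,\frac{\pi_{b,k,\zeta_k}}{1+g_k^0(\zeta_k)}.$$

Each $\xi_k$ is a mixture from $\mathcal P_b$. The $\xi_k$ are martingale differences under $\mathbb E_0$, since $\sum_yR(y)\pi_{b,k,y}=0$. Given the public symbols, the laws of the ideal $d_k$ do not involve $v$. Changing measure up to $\tau$ therefore gives

$$W(v)=\mathbb E_0\Big[F\prod_k(1+\langle v,\xi_k\rangle)\Big]+O(n^{-10}).\tag{15}$$

Let $\alpha\lesssim\ell/n$ bound every $|\langle v,\xi_k\rangle|$. The part of the product of degree $r$ in $v$ is a martingale transform of the part of degree $r-1$. By induction, its second moment is at most $(K\alpha^2)^r$. So the degrees $r\ge3$ together contribute $\lesssim\ell^3n^{-3/2}$.

*Step 3: averaging over $D_b$.* Average (15) over each of the two laws of $v=D_b$, and subtract. Degrees zero and one cancel. Degree two leaves

$$\mathbb E_0\Big[F\sum_{k<k'}\Delta(\xi_k,\xi_{k'})\Big].$$

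For fixed $\psi'\in\mathcal P_b$, the sum $\sum_{k<k'}\Delta(\xi_k,\psi')$ is a martingale in $k'$, with increments $\lesssim\sqrt\ell/n^2$. By Azuma's inequality and a union bound, its maximum over $k'$ and $\psi'$ has $L^2$ norm $\lesssim\sqrt\ell\,n^{-3/2}$.

The same bound holds with the mixture $\xi_{k'}$ in place of $\psi'$. The outer sum over $k'$ is again a martingale, so its $L^2$ norm is $\lesssim\sqrt\ell/n$. Hence

$$|\mathbb E_{\mathsf H_b}F-\mathbb E_{\mathsf H_{b-1}}F|\lesssim\sqrt\ell/n+\ell^3n^{-3/2}.$$

Summing over the $B\lesssim n/\ell$ rounds gives a total $\lesssim\ell^{-1/2}+\ell^2n^{-1/2}\lesssim n^{-1/10}$. ∎

**Proposition 1** *Let $m_0$ and $m_0'$ be initial configurations, chosen independently of the schedule. Suppose that w.h.p. both are within distance $\lesssim n^{-1/2}$ of $\mu_0$, and that*

$$\max_{\psi\in\mathcal P_0}|\langle m_0-m_0',\psi\rangle|\lesssim n^{-3/4}.\tag{16}$$

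*Then $|\mathbb E\langle m_B,w\rangle-\mathbb E\langle m_B',w\rangle|\lesssim n^{-1/10}$ for every fixed $w$ with values in $[0,1]$.*

*Proof.* The process $\mathsf H_0$ depends on $m_0$ only through the term $a=0$ of (12). By (10) and (16), w.h.p. the two versions of $\mathsf H_0$ have tilts that differ by $\lesssim n^{-3/4}$. By (13), they are within $\lesssim n^{-1/4}$ in total variation. Apply Lemma 4 to each. ∎

### 3.5. Proofs of the lower bounds

*Proof of Theorem 2.* Let $w(\omega)$ indicate that the estimate produced from $\omega$ lies in a given set. Then $\mathbb E\langle m_B,w\rangle$ is the probability that $\hat x$ lies in that set.

(a) Let the mark of the exceptional node specify its function, and take $\mu_0=m_0$. Since $\|m_0-m_0'\|=2/n$, Proposition 1 applies. For small $\eta$, its bound is $o(n^{-1/20})$.

(b) Partition the nodes uniformly at random into sets $A_+,A_-,J$, with $|A_\pm|=(n-h)/2$ and $|J|=h$. Give the first function to $A_+$ and the second to $A_-$. In instance $\pm$, the nodes of $J$ have the same function as those of $A_\pm$.

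Call a node *muted* if all its symbols are drawn from $R$. When $J$ is muted, the other nodes behave identically in the two instances. Since $h/n\to0$, it suffices to show that in either instance, muting $J$ changes $\mathbb E\langle m_B,w\rangle$ by at most $0.09$.

Condition on the assignment of functions. Then $J$ is a uniformly random $h$-subset of the majority set $I$. Put $\theta=h/|I|\le2h/n$.

Let the mark of a node be a *mask*, that is, a subset of $\{0,\dots,N\}$. The node's symbol is drawn from $R$ when the length of its list belongs to its mask. Otherwise it follows the protocol. Inequality (2) still holds. Consider three initial configurations:

- In $\mu_0$, all masks are empty.
- In $m_0$, the nodes of $J$ have full masks, and the other masks are empty.
- In $m_0'$, each integer belongs to the mask of each node of $I$ independently with probability $\theta$, and the other masks are empty.

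Since $h\le\sqrt n$, w.h.p. both $m_0$ and $m_0'$ are within $\lesssim n^{-1/2}$ of $\mu_0$.

We verify (16). By (9), each $\psi\in\mathcal P_0$ is the expectation of a function of *one* transmission, sent after the view has been extended by the kernels $P^\varphi$. These kernels ignore the mask. So $\psi$ is an affine function of the mask's indicator vector, with coefficients $\lesssim1$. Each integer lies in each mask with the same probability in $m_0$ and $m_0'$. Given the schedule, $\langle m_0,\psi\rangle$ and $\langle m_0',\psi\rangle$ therefore have the same mean.

The quantity $n\langle m_0-\mu_0,\psi\rangle$ is a sum of $h$ bounded terms sampled without replacement. The quantity $n\langle m_0'-\mu_0,\psi\rangle$ is a sum of independent bounded terms, with total variance $\lesssim h$. By the Hoeffding and Bernstein inequalities, w.h.p. both are within $\lesssim n^{1/4}$ of their mean, uniformly over $\mathcal P_0$. This gives (16). By Proposition 1, we may replace $m_0$ by $m_0'$ at cost $o(1)$.

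When the network starts from $m_0'$, each symbol sent by a node of $I$ is independently replaced, with probability $\theta$, by a draw from $R$. By (2), the relative entropy of $(1-\theta)Q_x+\theta R$ with respect to $Q_x$ is at most $\theta^2/p$. There are at most $2K$ symbols. By Pinsker's inequality, the total variation distance from the unmasked network is at most

$$\theta\sqrt{K/p}\ \le\ 2h\sqrt{\frac{3t}{np}}\ \le\ \frac{\sqrt3}{20}\ <\ 0.087.$$

This proves (b). ∎

*Proof of the lower bound in Theorem 1.* Apply Theorem 2(b) to the functions $x$ and $-x$, with an admissible $h\ge\frac1{50}\sqrt{np/t}$. Then $f(x)=\pm hx/n$. The error is at least $h/n$ when $\hat x\ge0$ in instance $+$, and when $\hat x<0$ in instance $-$. The probabilities of these two events sum to at least $4/5$. Hence $\mathcal E(n,t)\ge2h/(5n)$, which gives the bound. ∎

## 4. EXAMPLE

We apply the results to the distributed Lasso considered in [3], with one coefficient. Node $i$ has a measurement $a_i\in[0,1]$ and the function

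$$f_i(x)=\tfrac12(x-a_i)^2+\lambda|x|,\qquad0\le\lambda\le\tfrac14.$$

The solution is $x^*=\max(\bar a-\lambda,0)$, where $\bar a$ is the mean measurement. The case $\lambda=0$ is average consensus.

**Corollary 1** *Under Assumptions 1–3, for $n\ge n_0(\sigma)$ and $\log^6n\le t\le n^\eta$, the minimax value of $\mathbb E(\hat x-x^*)^2$ lies between two positive absolute multiples of $p/(nt)$.*

*Proof.* The solution is a 1-Lipschitz function of $\bar a$, so Lemma 2 gives the upper bound. For the lower bound, apply Theorem 2(b) to the measurements 1 and 0, with $h$ as in the preceding proof. The two solutions are $\frac12-\lambda\pm\frac h{2n}$. In one of the two cases, $|\hat x-x^*|\ge h/(2n)$ with probability at least $2/5$. ∎

The simulation in [3] shows a larger mean squared error with link noise than without it. For persistent noise in a large complete network, Corollary 1 shows that no protocol in our model removes such a gap. Without noise, plain gossip averaging has mean squared error $e^{-\Omega(t)}$. With noise, the best possible error is of order $p/(nt)$ throughout the stated range.

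## 5. CONCLUSION

We determined the minimax error of scalar gossip optimization on a large noisy complete graph, from polylogarithmic time up to a small power of $n$. The lower bound holds for all protocols whose bounded values are set before each contact, including those that use exact identities. Identities do overcome the barrier by time $\sqrt n\log^9n$.

Our exponent $\eta$ is small and has not been optimized. It remains open whether the law $\sqrt{p/(nt)}$ persists up to time $n^{1/2-o(1)}$. Extensions to other graphs, and to messages that depend on the current partner, are also open.
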